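# THRESHOLDED HARD NEGATIVES IN SIGMOID CONTRASTIVE LEARNING: WHEN AND WHY RARE IRRELEVANT CAPTIONS WIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent proposal for balancing common and rare features in sigmoid contrastive learning keeps a hard negative only if its score lies within a threshold of the positive's score. The model then selects its own training data, and we ask which ranking this feedback produces. For unrestricted scores, we prove that SGD with a small constant step size, from any initialization, eventually places a sufficiently rare caption above all frequent captions once its relevance exceeds a critical value. This value is $\alpha\exp\big((1+o(1))\sqrt{2K\log(1/\alpha)}\big)$, where $\alpha$ is the rate at which random negatives match the image's common features and $K$ is explicit. It vanishes with $\alpha$, and the transition is sharp when one caption dominates. The failure persists with a shared rare-feature embedding on top of any bounded backbone. We also determine exactly which gap-based selection rules have correctly ordered fixed points. Finally, we show that a continuous rule whose acceptance probability decays no faster than $e^{-\mathrm{gap}/2}$ makes SGD rank correctly, uniformly over caption frequencies. The exponent $1/2$ is the largest that guarantees a unique fixed point.

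## 1 INTRODUCTION

The sigmoid contrastive loss (Zhai et al., 2023) has a simple population target. When negatives follow a fixed distribution, the optimal score is a log-likelihood ratio, so captions are ordered by their relevance to the image. In practice, negatives are often filtered by comparing their scores with the score of the positive (Schroff et al., 2015; Zhang et al., 2025).

Anonymous (2027) studies hard negatives that copy the common features of an image and redraw its rare features. That work finds that too many such negatives suppress common features. As a remedy, it keeps a hard negative $Y^-$ only when
$$|\mathrm{sim}(X,Y^-)-\mathrm{sim}(X,Y^+)|\le\tau. \tag{1}$$
Its analysis treats (1) as a reduction of the hard negative fraction, and its Theorem E.2 takes the balancing value of that fraction as a hypothesis.

The rule, however, depends on the scores being trained. A wrong caption that rises above the window is no longer corrected by hard negatives, and each accidental appearance as a positive still raises it. The same caption can therefore have a stable low score and a stable high score. We ask *which of them training selects, and which selection rules avoid the problem*. We make three **contributions**.

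**First, we characterize the selection rules with correctly ordered fixed points.** We compute the exact worst-case inversion for every rule that depends on the score gap. Every hard upper cutoff inverts some rankings.

**Second, we determine which score SGD selects.** The high score wins once relevance exceeds a critical value, whose asymptotics we compute. Up to a subpolynomial factor, this happens whenever the high score exists at all. A similar failure occurs when parameters are shared.

**Third, we give a rule that provably works.** Softening the window, with decay $e^{-\mathrm{gap}/2}$ at its upper edge, gives a unique fixed point and the correct long-run ranking.

### 1.1 Related Work

**Selection by Score Gap:** Semi-hard mining (Schroff et al., 2015) selects negatives just below the positive. Zhang et al. (2024) use a margin between positives and generated hard negatives, which motivates (1). Suspected false negatives are removed by an upper cutoff on teacher scores (Moreira et al., 2024), or on current scores inside a softmax loss (Zhang et al., 2025). Our results concern current scores and the sigmoid loss.

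**Consistency of Contrastive Learning:** For a fixed negative distribution, the likelihood-ratio optimum is classical (Gutmann & Hyvärinen, 2012; Levy & Goldberg, 2014). Stellwag et al. (2026) develop it for SigLIP, and Li et al. (2026) prove ranking consistency and calibration for softmax-type objectives. For adaptive negatives, Reddi et al. (2019) establish calibration of mining losses, and Zhang & Stratos (2021) study gradient bias. These results do not cover (1), which reweights the negative term according to the sampled positive. Our fixed points are performatively stable points in the sense of Perdomo et al. (2020), who obtain uniqueness when the data depend weakly on the model. Theorem 3.4 gives a sharp condition of this kind that does not involve caption frequencies.

**Long-Run Behavior of SGD:** Selection among stable states by small noise is the subject of Freidlin–Wentzell theory (Freidlin & Wentzell, 2012) and of stochastic stability in games (Kandori et al., 1993). Azizian et al. (2024) develop it for SGD on smooth objectives. We borrow the quasi-potential and the scale function from this tradition. Our update is discontinuous and is not a gradient field, so we prove the required estimates directly.

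## 2 Problem Formulation and Algorithm

**Contrastive Learning Framework.** Fix an image $X$. Let $j=1,\dots,n$ index the captions that can occur as its positive, with probabilities $p_j>0$ summing to one. These captions share the common features of $X$ and differ in their rare features. Except in Theorem 3.3, each score $s_j=\mathrm{sim}(X,Y_j)$ is a free parameter, as is usual in consistency analysis. A positive pair has loss $-\log\sigma(s_j)$ and a negative pair has loss $-\log\sigma(-s_j)$, where $\sigma(x)=1/(1+e^{-x})$. Scores of other images and other captions do not affect $s$.

**Hard Negative Samples.** A hard negative redraws the rare features independently of the positive, so it may coincide with the positive. It equals caption $j$ with probability $q_j>0$, where $\sum_jq_j\le1$. A random negative equals $j$ with probability $\pi q_j$, where $\pi$ is the probability of matching the common features by chance.

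We call $(p,q)$ an *instance* and $r_j=p_j/q_j$ the *relevance* of $j$. Up to a constant, $\log r_j$ is the pointwise mutual information. Scores are *correctly ordered* if $r_j>r_k$ implies $s_j>s_k$.

**Gated SGD.** Each step uses one positive and one negative. The negative is hard with probability $\rho\in(0,1]$. A hard negative whose score minus the positive's score equals $u$ is kept with probability $g(u)$. We call $g$ the *gate*. Rule (1) is the *window gate* $g(u)=\mathbf 1\{|u|\le\tau\}$, with $\tau>0$. Put
$$\alpha=(1-\rho)\pi,\qquad \kappa=\alpha+\rho\le1,\qquad G=\alpha+\rho g .$$
Thus a step draws $I\sim p$, sets $J=j$ with probability $q_jG(s_j-s_I)$, and sets $J=\varnothing$ otherwise. With step size $\eta\le1$, the update is
$$s_j'=s_j+\eta\,\sigma(-s_j)\mathbf 1\{I=j\}-\eta\,\sigma(s_j)\mathbf 1\{J=j\}. \tag{2}$$
Writing $W_j(s)=\sum_ip_iG(s_j-s_i)$ and $\Phi_j(s)=e^{s_j}W_j(s)$, we obtain
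$$\eta^{-1}\,\mathbb E[s_j'-s_j\mid s]=q_j\,\sigma(-s_j)\,\big(r_j-\Phi_j(s)\big). \tag{3}$$
The *mean flow* has the right side of (3) as its velocity. A *fixed point* satisfies $\Phi_j(s)=r_j$ for all $j$. The long-run frequency of an event $E$ under (2) is
$$\mathrm{Freq}(E)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr(s^t\in E).$$

## 3 Main Theoretical Results

### 3.1 Key Insights of the Findings

**(K1) An upper cutoff breaks the order.** The correction applied to a caption, relative to its reward as a positive, scales as $e^uG(u)$. Fixed points are always correctly ordered exactly when this function is nondecreasing (Theorem 3.1).

**(K2) Noise favors the wrong score.** Consider a rare caption of small relevance $r$. Crossing the window upward has a large-deviation cost of about $K\log(1/r)$. Returning from the high score costs about $\frac12\log^2(r/\alpha)$. The second cost is quadratic in the logarithm, so the high score usually wins (Theorems 3.2 and 3.3).

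**(K3) Decay at rate $1/2$ is safe.** If all scores move by at most $M$, a gap moves by at most $2M$. A gate decaying at rate $1/2$ then loses at most a factor $e^{M}$, which the sigmoid loss compensates (Theorem 3.4).

### 3.2 Assumptions

Theorems 3.1 and 3.4 apply to all instances. Theorem 3.2 concerns an arbitrary set of frequent captions together with a light tail.

**Assumption 3.1 (Head and Tail).** *Fix a finite set $H$ and positive numbers $\bar p_i,\bar q_i$ for $i\in H$, with $\sum\bar p_i=1$ and $\sum\bar q_i\le1$. The instance satisfies $|p_i-\bar p_i|\le\epsilon$ and $|q_i-\bar q_i|\le\epsilon$ on $H$, and $\sum_{j\notin H}p_j\le\epsilon$. It contains a caption $\star\notin H$ of fixed relevance $r>0$.*

We use the constants
$$a_-=\min_{i\in H}\log\frac{\bar p_i}{\kappa\bar q_i},\qquad a_+=\max_{i\in H}\log\frac1{\kappa\bar q_i},\qquad x_\pm=a_\pm\pm\tau,\qquad K=\int_{x_-}^{x_+}(1+e^x)\,dx .$$
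If $|H|=1$, then $a_-=a_+=:a$ and $K=2(\tau+e^a\sinh\tau)$.

Theorem 3.3 replaces the free scores by a model in which one rare feature has a trainable embedding shared by all images.

**Assumption 3.2 (Shared Rare-Feature Embedding).** *There are finitely many images, with frozen unit embeddings satisfying $\langle f(X),f(X')\rangle\ge0$. With $z(Y)\in\{0,1\}$ indicating the rare feature,*
$$\mathrm{sim}_t(X,Y)=\mathrm{base}_t(X,Y)+z(Y)\langle f(X),v_t\rangle .$$
*The backbone $\mathrm{base}_t$ may depend arbitrarily on past samples, and $|\mathrm{base}_t|\le B$. The triples $(X,Y^+,Y^-)$ are i.i.d. across steps. We have $\Pr(z(Y^+)=1)=\epsilon$, and given this event each image has probability at least $\zeta>0$. The bit $z(Y^-)$ is Bernoulli$(\epsilon)$, independent of $(X,Y^+)$ and the type of the negative taken together.*

### 3.3 Formal Theoretical Results

#### 3.3.1 Fixed Points of Gated Training

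Let $\Lambda(G)$ be the supremum of $r_k/r_j$ over all instances and fixed points with $s_j>s_k$. It measures how much relevance the ranking can overrule.

**Theorem 3.1 (Classification of Gates).** *Let $\alpha>0$.*

*(a) We have*
$$\Lambda(G)=\sup_{u>u'}\frac{e^{u'}G(u')}{e^uG(u)} .$$
*All fixed points of all instances are correctly ordered if and only if $e^uG(u)$ is nondecreasing.*

*(b) For the window gate and any $1<\Lambda<e^{-\tau}\kappa/\alpha$, there is an instance whose mean flow from $s=0$ converges to a fixed point at which the top caption is $\Lambda$ times less relevant than every other caption.*

**Remark 1.** Both the window gate and the one-sided cutoff $\mathbf 1\{u\le\tau\}$ have $\Lambda(G)=\kappa/\alpha$, whatever the threshold. Discarding only easy negatives never inverts a fixed point.

#### 3.3.2 SGD with Thresholded Hard Negative Samples

Under Assumption 3.1, call an event *negligible* if there are $\epsilon_0,\eta_0,c>0$ such that its long-run frequency is at most $e^{-c/\eta}$ for all $\epsilon\le\epsilon_0$, all $\eta\le\eta_0$ and every initialization. In particular, $\epsilon_0$ does not depend on $\eta$. We say that $s_\star$ *settles at* $b$ if $\{|s_\star-b|\ge\theta\}$ is negligible for every $\theta>0$.

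**Theorem 3.2 (Critical Relevance).** *Consider the window gate with $\alpha>0$ under Assumption 3.1. For each $\theta>0$, the event that some head score leaves $(a_--\theta,a_++\theta)$ is negligible. There is $r_c\in(\alpha e^{x_+},\kappa e^{x_+})$ with the following properties.*

*(a) If $r>r_c$, then $s_\star$ settles at $\log(r/\alpha)$, which exceeds $a_++\tau$.*

*(b) If $|H|=1$ and $r<r_c$, then $s_\star$ settles at the median of $\log(r/\kappa)$, $a-\tau$ and $\log(r/\alpha)$. This is below $a$ exactly when $r$ is below the head relevance $1/\bar q$.*

*(c) We have $r>r_c$ whenever*
$$\log(r/\alpha)>x_++\sqrt{2K\log(1+\kappa/r)}. \tag{4}$$
*As $\alpha\to0$ with $\rho$, $\tau$ and the head fixed,*
$$r_c=\alpha\exp\Big((1+o(1))\sqrt{2K\log(1/\alpha)}\Big). \tag{5}$$

**Remark 2.** By (5), $r_c=\alpha^{1-o(1)}$. SGD therefore attains the worst-case inversion $\kappa/\alpha$, up to a subpolynomial factor, for every head and from every initialization. Small $\alpha$ is the relevant regime. In the sparse coding model of Anonymous (2027), $\pi=O(\log\log d/d)$ as soon as the image has an active common feature.

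#### 3.3.3 Thresholding with Shared Parameters

The next result concerns $\rho\to1$, the regime of excessive hard negatives for which (1) was proposed.

**Theorem 3.3 (The Rare Feature Overrides the Image).** *Under Assumption 3.2, train $v$ by SGD with the window gate. Fix the image embeddings, $B,\zeta,\tau,\eta$ and $v_0$. Call a step* overridden *if, for every image, every caption with the rare feature outscores every caption without it. As $\epsilon\to0$, $\rho\to1$ and $\epsilon T\to\infty$, the expected fraction of overridden steps among the first $T$ tends to one.*

**Remark 3.** The conclusion holds even if the feature is inserted into captions at random and carries no information about the image.

#### 3.3.4 SGD with a Soft Threshold

**Theorem 3.4 (Uniform Consistency).** *Let $g$ be continuous, with $g(0)>0$ and $e^{u/2}g(u)$ nondecreasing.*

*(a) Every instance has a unique fixed point $s^*$, and it is correctly ordered. For every $\theta>0$, $\mathrm{Freq}(\|s-s^*\|\ge\theta)\to0$ as $\eta\to0$, uniformly over initializations.*

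*(b) Fix $\rho$ and the relevances $r_1,\dots,r_n$. As $\eta\to0$, the long-run frequency of incorrectly ordered scores tends to zero, uniformly over all instances with these relevances, all $\alpha\in[0,1-\rho]$ and all initializations.*

*Conversely, for every $\gamma>1/2$ there is a continuous positive gate with $e^{\gamma u}g(u)$ nondecreasing for which, at $\rho=1$, some instance has at least three fixed points.*

**Remark 4.** For every $\delta>0$, the theorem applies to
$$g(u)=\min\Big\{1,\ \big(1+(u+\tau)/\delta\big)_+,\ e^{-(u-\tau)/2}\Big\}. \tag{6}$$
This gate agrees with (1) on the window and discards negatives below $-\tau-\delta$. By contrast, Theorem 3.2 shows that (b) fails for the window gate with only two captions.

## 4 Numerical Illustration

Take one head caption with $\bar p=\bar q=1$ and one rare caption that is ten times less relevant, so $r=0.1$. Let $\rho=1/2$, $\pi=10^{-4}$ and $\tau=1$. Then $K\approx6.70$, and (4) holds because $7.60>6.59$. Table 1 evaluates our formulas and is not a simulation.

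*Table 1: Long-run scores as $\eta\to0$ and then $\epsilon\to0$.*

| Selection rule | Head caption | Rare caption | Order |
|---|---|---|---|
| No threshold | 0.69 | −1.61 | correct |
| Window (1) | 0.69 | 7.60 | inverted |
| Soft gate (6), small $\delta$ | 0.69 | −0.31 | correct |

## 5 Conclusion

Thresholding changes the ranking that the sigmoid loss learns. With a hard upper edge, SGD promotes rare captions of very low relevance, and a slowly decaying edge removes the effect.

Our setting allows occasional wrong positives, uses constant step sizes and omits weight decay. It differs from the Transformer model of Anonymous (2027), whose positives share their latent signals exactly. The training horizon required by our proof of Theorem 3.2 grows exponentially in $1/\eta$, although Theorem 3.1(b) gives a failure that needs no noise. We leave open the softmax loss, and the long-run ranking for decay rates between $1/2$ and $1$.

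## A Overview of the Appendix and Proof Sketch

Appendix B contains two lemmas for the window gate. The first confines the head scores, even after time is reweighted by an exponentially varying function of $s_\star$. The second uses this to locate $s_\star$ at the minimum of a one-dimensional potential. Appendices C–F prove Theorems 3.1–3.4 in order. Theorem 3.2 follows by comparing the two wells of the potential. Theorem 3.3 counts entrances to an almost absorbing set, and Theorem 3.4 applies a maximum principle to limits of occupation measures.

## B Notations and Lemmas

Write $\langle F\rangle=T^{-1}\sum_{t<T}\mathbb EF(s^t)$ and $\mathcal LF(s)=\mathbb E[F(s')-F(s)\mid s]$. Then
$$\langle\mathcal LF\rangle=\big(\mathbb EF(s^T)-F(s^0)\big)/T. \tag{7}$$
All expectations are finite because each score moves by at most $\eta$ per step. Throughout this appendix we are in the setting of Theorem 3.2, and $x=s_\star$. Constants $c,c_0,c_1,C$ do not depend on $\eta$, $\epsilon$ or $s^0$. The symbol $o_T(1)$ denotes a term that vanishes as $T\to\infty$ with everything else fixed.

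**Lemma B.1 (Weighted Confinement).** *Fix $\delta>0$ and $M\ge1$. Let $\mathrm{Out}$ be the event that some head score leaves $(a_--\delta,a_++\delta)$. There are $\epsilon_0,\eta_0,c>0$ such that, for $\epsilon\le\epsilon_0$ and $\eta\le\eta_0$,*
$$\langle\chi(x)\mathbf 1_{\mathrm{Out}}\rangle\le e^{-c/\eta}\langle\chi(x)\rangle+o_T(1)$$
*for every bounded $\chi>0$ satisfying $\chi(x')\le M\chi(x)$ whenever $|x'-x|\le\eta$.*

*Proof.* Let $i\in H$. We have $\kappa p_i\le W_i\le\kappa$. For small $\epsilon$, (3) gives $c_1\in(0,1]$ such that
$$\mathbb E[s_i'-s_i\mid s]\le\eta p_i\sigma(s_i)(e^{-s_i}-\kappa q_i)\le-c_1\eta\qquad\text{if } s_i\ge a_++\delta/2,$$
$$\mathbb E[s_i'-s_i\mid s]\ge\eta\sigma(-s_i)(p_i-\kappa q_ie^{s_i})\ge c_1\eta\qquad\text{if } s_i\le a_--\delta/2.$$
Put $\beta=c_1/2$ and
$$V(s)=\sum_{i\in H}\Big(e^{\beta(s_i-a_+-\delta)/\eta}+e^{\beta(a_--\delta-s_i)/\eta}\Big).$$
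Then $\mathbf 1_{\mathrm{Out}}\le V$ and $V(s')\le eV(s)$.

For $|y|\le1$ we have $e^{\beta y}\le1+\beta y+\beta^2$. Each exponential in $V$ therefore contracts in expectation by the factor $1-\beta^2$ where its drift bound applies. Elsewhere its next value is at most $e^{1-\beta\delta/(2\eta)}$. Hence, for small $\eta$,
$$\mathbb E[V(s')\mid s]\le(1-\beta^2)V(s)+e^{-c/\eta}.$$
The score $x$ changes with probability at most $p_\star+q_\star\le(1+1/r)\epsilon$. Consequently
$$\mathcal L(\chi V)\le\chi\big[-\beta^2V+e^{-c/\eta}+eM(1+1/r)\epsilon V\big]\le\chi\big[-\tfrac12\beta^2V+e^{-c/\eta}\big]$$
for small $\epsilon$. Apply (7) to $\chi V\ge0$ and decrease $c$. ∎

Next, define
$$h(x,\psi,w)=r\int_0^{\sigma(-x)}e^{\psi\xi}\,d\xi-w\int_0^{\sigma(x)}e^{-\psi\xi}\,d\xi .$$
For $w>0$, this function increases strictly from $-\infty$ to $\infty$ in $\psi$, and decreases strictly in $x$ and $w$. Let $\lambda(x,w)$ be its zero in $\psi$. Then $\lambda$ is continuous, strictly increasing in $x$ and $w$, and strictly decreasing in $r$. It has the sign of $x-\log(r/w)$.

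For $\delta\ge0$, put
$$w^+_\delta=\alpha+\rho\,\mathbf 1_{[x_--\delta,\;x_++\delta]},\qquad w^-_\delta=\alpha+\rho\,\mathbf 1_{[a_+-\tau+\delta,\;a_-+\tau-\delta]},$$
where the second interval may be empty. Outside $\mathrm{Out}$,
$$w_\delta^-(x)-\epsilon\le W_\star(s)\le w_\delta^+(x)+\epsilon. \tag{8}$$
Define the potentials $U^\pm(x)=\int_{x_+}^x\lambda(y,w_0^\pm(y))\,dy$.

**Lemma B.2 (Selection).** *Let $b\in\mathbb R$ and $\theta>0$.*

*(a) If $U^+(x)>U^+(b)$ for all $x<b$, then $\{s_\star\le b-\theta\}$ is negligible.*

*(b) If $U^-(x)>U^-(b)$ for all $x>b$, then $\{s_\star\ge b+\theta\}$ is negligible.*

*Proof.* (a) Choose $R$ with $-R<\min\{b-\theta,\ x_--1,\ \log(r/\alpha)\}$, and set
$$2\nu=\min_{[-R,\,b-\theta]}U^+-U^+(b)>0 .$$
The function $\lambda(\cdot,w_0^+)$ has only two jumps and is negative at $-R$. For small $\delta\in(0,1)$, there is therefore a Lipschitz function $\psi$ on $[-R,b]$ with
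$$\psi\ge\lambda(\cdot,w_\delta^+)+\delta,\qquad\psi(-R)<0,\qquad\int_{-R}^b\big(\psi-\lambda(\cdot,w_0^+)\big)\le\nu .$$
Extend $\psi$ linearly to zero on $[-R-1,-R]$, and by zero further left. There is $c_0>0$ such that
$$h\big(x,\psi(x),w_\delta^+(x)\big)\ge c_0\qquad\text{for all }x\le b. \tag{9}$$
On $[-R,b]$ this holds because $\partial_\psi h$ has a positive lower bound on compact sets. To the left of $-R$ it follows from the monotonicity of $h$ in $x$ and $\psi$.

Let $\Psi(x)=-\int_x^b\psi$ for $x\le b$ and $\Psi(x)=0$ otherwise. Then $\Psi$ is bounded and Lipschitz, and $\Psi\ge\nu$ on $(-\infty,b-\theta]$. Put
$$\chi=e^{\Psi/\eta},\qquad F(x)=-\mathbf 1\{x\le b\}\int_x^b\chi .$$
Lemma B.1 applies to $\chi$ with $M=e^{\|\psi\|_\infty}$.

For $x\le b-\eta$ and $|\xi|\le1$, we have $\chi(x+\eta\xi)=\chi(x)e^{\psi(x)\xi+O(\eta)}$. The events $I=\star$ and $J=\star$ have probabilities $rq_\star$ and $q_\star W_\star$, and their intersection has probability at most $\epsilon q_\star$. Hence
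$$\mathcal LF=\eta q_\star\chi(x)\big[h(x,\psi(x),W_\star)+O(\eta+\epsilon)\big].$$
For $x>b-\eta$, we have $\chi(x)\le C$ and $|\mathcal LF|\le C\eta q_\star$. By (8) and (9), every state therefore satisfies
$$\mathcal LF\ge\eta q_\star\Big[\chi(x)\big(c_0-C(\eta+\epsilon+\mathbf 1_{\mathrm{Out}})\big)-C\Big].$$
Since $F\le0$, (7) gives $\langle\mathcal LF\rangle\le o_T(1)$. Lemma B.1 now yields $\limsup_T\langle\chi\rangle\le2C/c_0$ for small $\epsilon$ and $\eta$. By Markov's inequality,
$$\mathrm{Freq}(x\le b-\theta)\le(2C/c_0)\,e^{-\nu/\eta}.$$

(b) Take $R>\max\{b+\theta,\ x_++1,\ \log(r/\alpha)\}$, and define $\nu$ from $U^-$ on $[b+\theta,R]$. Choose a Lipschitz $\psi\le\lambda(\cdot,w_\delta^-)-\delta$ on $[b,R]$, with $\psi(R)>0$ and integrated error at most $\nu$, and extend it to zero on the right. Then $h(x,\psi(x),w_\delta^-(x))\le-c_0$ for $x\ge b$. Use $\Psi=\int_b^x\psi$ and $F=-\int_b^x\chi$ for $x\ge b$, both being zero otherwise. The lower bound in (8) gives the same inequality for $\mathcal LF$, and the rest is unchanged. ∎

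## C Proof of Theorem 3.1

**(a)** Put $\Gamma(u)=e^uG(u)$. At a fixed point,
$$r_j=\sum_ip_ie^{s_i}\,\Gamma(s_j-s_i). \tag{10}$$
If $s_j>s_k$, termwise comparison gives $r_k/r_j\le\sup_{u>u'}\Gamma(u')/\Gamma(u)$.

Conversely, fix $u>u'$. Take $s=(y,y+u,y+u')$, $p=(1-2\epsilon,\epsilon,\epsilon)$ and $q_j=p_j/\Phi_j(s)$. For large $y$ we have $\sum_jq_j\le1$, so this is an instance with fixed point $s$. The ratio $r_3/r_2$ does not depend on $y$ and tends to $\Gamma(u')/\Gamma(u)$ as $\epsilon\to0$. This proves the formula. By (10), equal scores have equal relevances, and the equivalence follows.

**(b)** Take one caption with positive probability $\epsilon$ and relevance $r_0=2e^{\tau+1}$. Add $N$ captions, each with positive probability $(1-\epsilon)/N$ and relevance $\Lambda r_0$. All relevances exceed one, so this is an instance. Let $x$ be the first score and $y$ the common score of the other captions. Choose $\epsilon$ so small that
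$$x^*:=\log\frac{r_0}{\alpha+\rho\epsilon}>y^*+\tau,\qquad\text{where } y^*:=\log\frac{\Lambda r_0}{\alpha+\rho(1-\epsilon)} .$$
Along the mean flow, $|\dot y|\le1/N$ and $y<y^*$. While $x-y>\tau$, the scores $x$ and $y$ follow separate scalar equations with globally attracting points $x^*$ and $y^*$.

Fix $x'\in(y^*+\tau,x^*)$. There is $c>0$, independent of $N$, such that $\dot x\ge c$ in two situations: when $0\le x\le\tau+1$, and when $0\le x\le x'$ and $x-y>\tau$.

Take $N>(\tau+1)/c$. The gap $x-y$ increases strictly until $x=\tau+1$. At that time $y<1$, so the gap has crossed $\tau$ once, transversally. It continues to increase until $x=x'$. Afterward it is at least $x'-y^*>\tau$ forever. Hence $(x,y)\to(x^*,y^*)$. ∎

## D Proof of Theorem 3.2

The statement about head scores is Lemma B.1 with $\chi=1$.

**The critical value.** The derivative of $U=U^+$ is strictly increasing on $(-\infty,x_+)$ and on $(x_+,\infty)$. It is negative far to the left and positive far to the right. Thus $U$ has unique minimizers $b_1$ on $(-\infty,x_+]$ and $b_2$ on $[x_+,\infty)$. The sign of $\lambda$ shows that $b_1<x_+$ exactly when $r<\kappa e^{x_+}$, and that $b_2=\max\{x_+,\log(r/\alpha)\}$.

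Let $D(r)=U(b_1)-U(b_2)$. This continuous function is negative for $r\le\alpha e^{x_+}$ and positive for $r\ge\kappa e^{x_+}$. Increasing $r$ strictly raises $U$ to the left of $x_+$ and strictly lowers it to the right. Hence $D$ is strictly increasing between these two values. Define $r_c$ as its unique zero.

**(a)** If $r>r_c$, then $b_2=\log(r/\alpha)>x_+$ is the unique global minimizer of $U^+$. For $x>b_2$, the derivative of $U^-$ is $\lambda(x,\alpha)>0$. Both parts of Lemma B.2 apply with $b=b_2$.

**(b)** If $|H|=1$, then $U^-=U^+$. For $r<r_c$, the unique global minimizer is $b_1$, and Lemma B.2 applies with $b=b_1$. The derivative of $U$ has the sign of $x-\log(r/\alpha)$ below $a-\tau$, and the sign of $x-\log(r/\kappa)$ on the window. So $b_1$ is the stated median. It is below $a$ exactly when $r<\kappa e^a=1/\bar q$.

**(c)** Let $L=\log(r/\alpha)>x_+$. Then $b_1\ge x_-$ and $b_2=L$. We estimate $\lambda$ on the two intervals between these points.

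On $[x_-,x_+]$, the equation $h=0$ gives
$$r\big(e^{\lambda\sigma(-x)}-1\big)=\kappa\big(1-e^{-\lambda\sigma(x)}\big). \tag{11}$$
In particular, $\lambda\le(1+e^x)\log(1+\kappa/r)$.

On $(x_+,L)$, the number $\omega=-\lambda(x,\alpha)>0$ satisfies
$$e^L\int_0^{\sigma(-x)}e^{-\omega\xi}\,d\xi=\int_0^{\sigma(x)}e^{\omega\xi}\,d\xi. \tag{12}$$
The left side is at least $e^L\sigma(-x)e^{-\omega\sigma(-x)}$, and the right side is at most $\sigma(x)e^{\omega\sigma(x)}$. Thus $\omega\ge L-x$. Integrating both estimates gives
$$D(r)\ge\tfrac12(L-x_+)^2-K\log(1+\kappa/r),$$
which proves (4).

For (5), we need matching bounds. Equation (12) also gives
$$e^{\omega\sigma(x)}-1=e^L\big(1-e^{-\omega\sigma(-x)}\big)\le\min\{e^L,\ \omega e^{L-x}\}.$$
Since $x>x_+>0$, the first bound yields $\omega\le2L+2$. The second then yields
$$\omega\le(1+e^{-x})\big(L-x+\log(2L+3)\big).$$
Consequently $\int_{x_+}^L\omega=L^2/2+O(L\log L)$ as $L\to\infty$.

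Now put $A=\log(1/\alpha)$ and $L=\vartheta\sqrt A$ for fixed $\vartheta>0$, and let $\alpha\to0$. The constants $\kappa,x_\pm,K$ converge, and $r\to0$. For each fixed $\psi$, we eventually have $h(x,\psi,\kappa)<0$ throughout $[x_-,x_+]$, so $\lambda\to\infty$ uniformly there. Hence $b_1=x_-$, and (11) gives $\lambda=(1+e^x)(\log(\kappa/r)+o(1))$. Since $\log(\kappa/r)=A(1+o(1))$,
$$D(r)=A\big(\vartheta^2/2-K+o(1)\big).$$
The sign changes at $\vartheta=\sqrt{2K}+o(1)$, which proves (5). ∎

## E Proof of Theorem 3.3

Let $m(v)=\min_X\langle f(X),v\rangle$ and $\bar m=2B+\tau$, and write $z^\pm=z(Y^\pm)$. Every step with $m>\bar m$ is overridden. For a parameter $M>0$, we bound the time spent in $\{m<-M\}$ and in $S=\{-M\le m\le\bar m\}$. We may assume $\epsilon\le1/2$.

**The lower tail.** Put $y=\langle f(X),v\rangle$, and let $b^\pm\in[-B,B]$ be the two backbone scores. The update is
$$v'-v=\eta f(X)\big[z^+\sigma(-b^+-y)-z^-\mathbf 1\{\text{kept}\}\,\sigma(b^-+y)\big].$$
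Writing $y_-=\max\{-y,0\}$, we have
$$y\,\sigma(-b^+-y)\le e^B-\sigma(-B)\,y_-,\qquad -y\,\sigma(b^-+y)\le e^B .$$
Therefore
$$\mathbb E\big[\|v'\|^2-\|v\|^2\mid\text{past}\big]\le\epsilon\big(4\eta e^B+2\eta^2-2\eta\zeta\sigma(-B)\,m_-\big).$$
Summing over steps and applying Markov's inequality, the expected fraction of steps with $m<-M$ is at most $C(1+1/(\epsilon T))/M$. Here $C$ depends only on the fixed parameters.

**The middle region.** Call a step *active* if $z^++z^-\ge1$. This has probability between $\epsilon$ and $2\epsilon$, and only active steps change $v$. We use two kinds of active steps.

- A *leak* has $z^-=1$ and either $z^+=1$ or a random negative. Its probability is at most $\epsilon(\epsilon+1-\rho)$. When $m>\bar m$, rule (1) discards every hard negative with $z^-=1$ and $z^+=0$. Since the image embeddings have nonnegative inner products, only a leak can leave $\{m>\bar m\}$.
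- An *$X$-step* has image $X$, $z^+=1$ and $z^-=0$. Given that a step is active, it is an $X$-step with probability at least $\zeta/4$. It lowers no $\langle f(X'),v\rangle$, and it raises $\langle f(X),v\rangle$ by at least $\eta\sigma(-B-\bar m)$ while this value is at most $\bar m$.

Taking enough $X$-steps for each image in turn gives a fixed pattern of $N=N(M)$ active steps that carries every point of $S$ into $\{m>\bar m\}$.

Let $T_k$ be the time just after the $k$-th active step, with $T_0=0$. Call $k$ a *visit* if $T_k<T$ and $v_{T_k}\in S$. Call the visit *successful* if the next $N$ active steps follow the pattern. Given the past, a visit is successful with probability at least $(\zeta/4)^N$.

Group the successful visits by the number of leaks that precede them. If $k_0$ is the first visit in a group, then $m>\bar m$ from index $k_0+N$ until the next leak. Each group thus has at most $N$ members, and
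$$\mathbb E[\#\text{visits}]\le N(4/\zeta)^N\big(1+T\epsilon(\epsilon+1-\rho)\big).$$
The waiting time $T_{k+1}-T_k$ is independent of the past and has mean at most $1/\epsilon$.

**Conclusion.** The expected fraction of steps that are not overridden is at most
$$\frac CM\Big(1+\frac1{\epsilon T}\Big)+N(4/\zeta)^N\Big(\frac1{\epsilon T}+\epsilon+1-\rho\Big).$$
Take the stated limit, and then let $M\to\infty$. ∎

## F Proof of Theorem 3.4

The function $G=\alpha+\rho g$ is continuous, $G(0)\ge\rho g(0)>0$, and $e^{u/2}G(u)$ is nondecreasing.

### F.1 A Useful Lemma

**Lemma F.1 (Rigidity).** *Let $p$ be a positive probability vector and let $r_j>0$. There is $s^*$ with $\Phi_j(s^*)=r_j$ for all $j$. If a probability measure $\mu$ satisfies*
$$\int\varphi(s_j)\big(\Phi_j(s)-r_j\big)\,d\mu=0\qquad\text{for all } j \text{ and all }\varphi\in C_c^\infty(\mathbb R), \tag{13}$$
*then $\mu$ is the point mass at $s^*$.*

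*Proof.* We have $p_jG(0)\le W_j\le1$. The continuous map $s\mapsto(\log(r_j/W_j(s)))_j$ therefore sends the box
$$Q=\prod_j\Big[\log r_j,\ \log\frac{r_j}{p_jG(0)}\Big]$$
to itself, and Brouwer's theorem gives $s^*$. The difference $\Phi_j-r_j$ is negative when $s_j$ lies below its interval and positive when it lies above. By (13), $\mu$ is supported in $Q$.

Let $M$ be the maximum of $\|s-s^*\|_\infty$ on the support, and suppose $M>0$. Assume first that the support contains a point with $s_j=s_j^*+M$. At every such point, $s_j-s_i$ exceeds $s_j^*-s_i^*$ by an amount in $[0,2M]$. Hence $G(s_j-s_i)\ge e^{-M}G(s_j^*-s_i^*)$. Evaluating the term $i=j$ exactly gives
$$\Phi_j(s)\ge r_j+p_jG(0)e^{s_j^*}(e^M-1)>r_j .$$
By compactness, $\Phi_j>r_j$ at all points of the support with $s_j$ near $s_j^*+M$. A nonnegative bump function $\varphi$ centered there contradicts (13).

If instead $s_j=s_j^*-M$, then $G(s_j-s_i)\le e^MG(s_j^*-s_i^*)$. This gives $\Phi_j(s)\le r_j-p_jG(0)e^{s_j^*}(1-e^{-M})$ and the same contradiction. Thus $M=0$. ∎

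Applying the lemma to a point mass proves uniqueness of the fixed point. It is correctly ordered by (10), since $e^uG(u)$ is nondecreasing.

### F.2 Long-Run Behavior

Suppose that the convergence in (a) or (b) fails. Then there are step sizes $\eta_k\to0$, instances $(p^k,q^k)$ with the given relevances, values $\alpha_k$ and initializations $s^{0,k}$ for which the relevant closed event has long-run frequency at least $2c>0$. In case (a), the instance and $\alpha$ do not vary.

Let $\mu_k$ be the law of $s^t$ at a uniformly random time $t<T_k$. Choose $T_k$ so that the event has $\mu_k$-measure at least $c$, and so large that
$$\frac{\sum_j\cosh s_j^{0,k}}{\eta_kT_k\min_jq_j^k}\to0 .$$
Pass to a subsequence along which $p^k\to p$, $\alpha_k\to\alpha$, and $p_i^k\ge1/n$ for a fixed $i$.

**Tightness.** For $y\in[0,1]$, we have $e^y-1\le2y$ and $1-e^{-y}\ge y/2$. Thus (2) implies
$$e^{s_j'}-e^{s_j}\le2\eta\mathbf 1\{I=j\}-\tfrac\eta2e^{s_j}\sigma(s_j)\mathbf 1\{J=j\},$$
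$$e^{-s_j'}-e^{-s_j}\le2\eta\mathbf 1\{J=j\}-\tfrac\eta2e^{-s_j}\sigma(-s_j)\mathbf 1\{I=j\}.$$
By (7),
$$\int\sigma(s_j)\Phi_j\,d\mu_k\le4r_j+o(1),\qquad\int e^{-s_j}\sigma(-s_j)\,d\mu_k\le4/r_j+o(1).$$
The second bound controls the lower tails of all coordinates. When $s_j\ge s_i$, including the case $j=i$, we have
$$\Phi_j\ge\rho g(0)\,e^{(s_i+s_j)/2}/n .$$
The first bound therefore controls the upper tail of $s_i$, and then that of every $s_j$. Along a further subsequence, $\mu_k$ converges weakly to a probability measure $\mu$.

**Identification of the limit.** Let $F$ be smooth with compactly supported derivative. Taylor's formula and (3) give
$$\mathcal LF(s_j)=\eta q_j\big[F'(s_j)\sigma(-s_j)(r_j-\Phi_j)+O(\eta)\big],$$
where the error constant depends only on $F$ and $r_j$. Apply (7), divide by $\eta_kq_j^k$ and pass to the limit. Since $F'(x)\sigma(-x)$ ranges over $C_c^\infty(\mathbb R)$, this yields (13) for the limiting $p$ and $\alpha$.

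Some limiting $p_j$ may vanish. Lemma F.1 applies to the marginal of $\mu$ on $P=\{l:p_l>0\}$, so $s_l=s_l^*$ almost surely for $l\in P$. In case (a), $P$ contains every coordinate, so $\mu$ is the point mass at $s^*$.

In case (b), (13) now gives $\Phi(s_j)=r_j$ almost surely for every $j$, where
$$\Phi(x)=\sum_{l\in P}p_l\,e^xG(x-s_l^*).$$
This function is nondecreasing, so the scores are almost surely correctly ordered.

In both cases the closed event has $\mu$-measure zero. The portmanteau theorem gives it measure at least $c$, a contradiction.

### F.3 Sharpness of the Exponent

Fix $\gamma>1/2$ and $d>1$. Let $\log g$ be the continuous piecewise linear function that is zero on $(-\infty,-d-1]$, has slope $-\gamma$ on $[-d-1,0]$, rises linearly to zero at $d-1$, has slope $-\gamma$ on $[d-1,d+1]$, and is constant afterward. Then $0<g\le1$ and $e^{\gamma u}g(u)$ is nondecreasing.

Take $\rho=1$ and $p=(1/2,1/2)$. With $u=s_1-s_2$,
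$$R(u):=\log\frac{\Phi_1}{\Phi_2}=u+\log\frac{g(0)+g(u)}{g(0)+g(-u)} .$$
Since $g(\pm d)=e^{-\gamma}$ and $g(0)=e^{-\gamma(d+1)}$,
$$R'(d)=1-\frac{2\gamma}{1+e^{-\gamma d}},$$
which is negative for large $d$. As $R(u)-u$ is bounded, the equation $R(u)=R(d)$ has at least three solutions.

Choose $r_1,r_2\ge1$ with $r_1/r_2=e^{R(d)}$. A common shift of the scores multiplies $\Phi_1$ and $\Phi_2$ by the same factor. Each of the three solutions therefore gives a fixed point. ∎
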